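\documentclass[journal,onecolumn,10pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm,algorithmic}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Meta Stackelberg Learning: A Short Convergence Proof without Danskin's Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Federated learning can be defended against poisoning attacks of unknown type by pre-training a policy in a Bayesian Stackelberg Markov game. The main theorem of Li et al.\ (2024) states that meta-Stackelberg learning reaches a first-order $\varepsilon$-equilibrium of this game in $O(\varepsilon^{-2})$ iterations, with $O(\log\varepsilon^{-1})$ inner steps and batches of size $O(\varepsilon^{-4})$. Its proof first shows that the defender's value function is smooth and identifies its gradient. This work gives a short, self-contained proof that never differentiates the value function and never uses a best response. The attacker's Polyak--\L{}ojasiewicz inequality, applied at the new defense and the old attack, already bounds the progress of one iteration. The proof recovers the original outer step size and iteration bound, allows biased gradient estimates, and needs batches of size only $O(\varepsilon^{-2})$. Two details of the printed statement are false as written, and we correct them.
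\end{abstract}

\section{Introduction}
\IEEEPARstart{F}{ederated} learning (FL) \cite{mcmahan} builds a model from updates whose origin the server cannot inspect, which leaves it open to poisoning. Li et al.\ \cite{li}, extending \cite{pan}, model the server as the leader of a game against an attacker of hidden type. Their algorithm, meta-Stackelberg learning (meta-SL), alternates several gradient steps for the attacker with one step for the defender. Their main theorem bounds the work needed to reach an approximate first-order equilibrium when the game is strictly competitive and satisfies a Polyak--\L{}ojasiewicz (PL) condition.

The proof in \cite{li} follows the standard route for nonconvex-PL games \cite{sanjabi,nouiehed}, which treats the algorithm as inexact gradient ascent on the defender's value function $V$. That route needs five preliminary facts:
\begin{enumerate}
\item PL implies quadratic growth, a result imported from \cite{karimi};
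\item the set of best responses is Lipschitz in the defense;
\item $\nabla V$ exists and obeys a Danskin-type formula;
\item $\nabla V$ is Lipschitz;
\item a nearly optimal attack gives a nearly correct value of $\nabla V$.
\end{enumerate}

This work uses none of them. The equilibrium condition does not mention $\nabla V$, so $V$ is needed only as a bounded potential, and we need only a lower bound on its increments. Before a step, the value is at most the payoff against the current attack. After the step, PL says that the value is at least the payoff against that same attack, less a multiple of the attacker's squared gradient. Subtracting gives the required bound. Rankawat et al.\ \cite{rankawat} use PL in the same way, with the inner point held fixed, for deterministic two-sided PL games. We show that this device is enough for the whole stochastic, constrained theorem. \textbf{Our contributions} are the following.
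\begin{itemize}
\item We prove the convergence of meta-SL (Theorem~\ref{thm:main}) with one elementary inequality, Lemma~\ref{lem:model}, in place of the five facts above. The only optimization tools used are the quadratic bound for a function with Lipschitz gradient and the variational inequality of a projection.
\item The proof lowers the batch size from $O(\varepsilon^{-4})$ to $O(\varepsilon^{-2})$ and requires no unbiasedness. It also covers the projection and the sampling of attack types, which \cite{li} leaves out of the analysis.
\item We recover the original parameter choices (Corollary~\ref{cor:orig}), and we show by example that our two corrections to the printed statement are necessary.
\end{itemize}
Section~\ref{sec:related} discusses the closest earlier arguments.

\section{Meta Stackelberg Defense Framework}
We recall the part of the model of \cite{li} that the theorem concerns.

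\paragraph{The game}
An attack type $\xi$ is drawn from a prior $Q$ on a finite set $\Xi$. The defender $\D$ and the attacker $\A$ then play $H$ rounds of FL, receiving rewards $r_\D$ and $r_\A$ discounted by $\gamma$. The defender's policy has a parameter $\theta$ in a compact convex set $\Theta\subset\mathbb{R}^m$ of diameter at most $D_\Theta>0$. The attacker's policy has a parameter $\phi\in\Phi=\mathbb{R}^n$, which is unconstrained, as in the convergence analysis of \cite{li}. The expected returns are $J_\D(\theta,\phi,\xi)$ and $J_\A(\theta,\phi,\xi)$.

\paragraph{Online adaptation}
The defender observes a trajectory $\tau$ and adapts by a policy gradient step of size $\eta$. The payoffs after adaptation are
\[
\LL_i(\theta,\phi,\xi):=\E_\tau\, J_i\big(\theta+\eta\hat\nabla_\theta J_\D(\tau),\phi,\xi\big),\qquad i\in\{\D,\A\}.
\]
Against an attack profile $\boldsymbol\phi=(\phi_\xi)_{\xi\in\Xi}$, the defender receives $\ell_\D(\theta,\boldsymbol\phi):=\E_{\xi\sim Q}\LL_\D(\theta,\phi_\xi,\xi)$.

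\section{Meta Stackelberg Learning}

\subsection{Meta-Stackelberg Equilibrium}
In a meta-Stackelberg equilibrium, each type maximizes $\LL_\A$, and the defender maximizes $\ell_\D$ in anticipation of these responses. The theorem concerns the first-order version of this notion.

\begin{definition}[First-order equilibrium]\label{def:fose}
Let $B(\theta):=\{\theta'\in\Theta:\|\theta'-\theta\|\le1\}$, and define
\[
X(\theta,\boldsymbol\phi):=\max_{\theta'\in B(\theta)}\langle\nabla_\theta\ell_\D(\theta,\boldsymbol\phi),\theta'-\theta\rangle,
\qquad
Y_\xi(\theta,\boldsymbol\phi):=\|\nabla_\phi\LL_\A(\theta,\phi_\xi,\xi)\|.
\]
The pair $(\theta,\boldsymbol\phi)$ is an \emph{$\varepsilon$-meta first-order Stackelberg equilibrium} ($\varepsilon$-meta-FOSE) if $X\le\varepsilon$ and $Y_\xi\le\varepsilon$ for every $\xi$. A random pair is one \emph{in expectation} if $\E X\le\varepsilon$ and $\E Y_\xi\le\varepsilon$ for every $\xi$.
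\end{definition}
Because $\Phi=\mathbb{R}^n$, the norm $Y_\xi$ is exactly the attacker's largest first-order gain over a unit ball.

\subsection{The Algorithm and Its Convergence}
Algorithm~\ref{alg} is the debiased version of meta-SL. The symbol $\hat\nabla$ denotes a gradient estimate from a batch of $N_b$ trajectories. It is convenient to define the inner loop for every type. Only the sampled types affect $\theta^{t+1}$, so an implementation can sample first and skip the other types, except in the iteration that it reports.

\begin{algorithm}[ht]
\caption{Meta-Stackelberg Learning \cite{li}}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\theta^0\in\Theta$, step sizes $\kappa_\A,\kappa_\D$, positive integers $N_\D,N_\A,N_b,K$
\FOR{$t=0,\dots,N_\D-1$}
\FOR{each type $\xi$, from a starting point $\phi^t_\xi(0)$ determined by the past}
\STATE $\phi^t_\xi(k+1)\gets\phi^t_\xi(k)+\kappa_\A\hat\nabla_\phi\LL_\A(\theta^t,\phi^t_\xi(k),\xi)$ for $k=0,\dots,N_\A-1$
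\STATE $\phi^t_\xi\gets\phi^t_\xi(N_\A)$
\ENDFOR
\STATE Draw fresh independent types $\xi_1,\dots,\xi_K\sim Q$
\STATE $h^t\gets\frac1K\sum_{j=1}^K\hat\nabla_\theta\LL_\D(\theta^t,\phi^t_{\xi_j},\xi_j)$
\STATE $\theta^{t+1}\gets\operatorname{Proj}_\Theta(\theta^t+\kappa_\D h^t)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{assumption}[Strict competitiveness]\label{as:sc}
There are constants $c<0$ and $d$ with $r_\D=c\,r_\A+d$ for all types, states and actions.
\end{assumption}
Summing over a trajectory and taking expectations gives, for a constant $d'$,
\begin{equation}\label{eq:sc}
\LL_\D=c\,\LL_\A+d'.
\end{equation}

\begin{assumption}[Type-wise Lipschitz]\label{as:lip}
For each type, $\LL_\D$ and $\LL_\A$ are continuously differentiable. The gradient $\nabla_\theta\LL_\D$ is $L_{11}$-Lipschitz in $\theta$ and $L_{12}$-Lipschitz in $\phi$. The gradient $\nabla_\phi\LL_\D$ is $L_{22}$-Lipschitz in $\phi$. The gradient $\nabla_\phi\LL_\A$ is $L_{21}$-Lipschitz in each of $\theta$ and $\phi$. All four constants are positive.
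\end{assumption}

\begin{assumption}[PL condition for the attacker]\label{as:pl}
There is $\mu>0$ such that, for all $\theta,\phi,\xi$,
\[
\sup_\psi\LL_\A(\theta,\psi,\xi)-\LL_\A(\theta,\phi,\xi)\le\frac1{2\mu}\|\nabla_\phi\LL_\A(\theta,\phi,\xi)\|^2 .
\]
\end{assumption}

\begin{assumption}[Gradient estimates]\label{as:grad}
Each estimate $\hat\nabla_\phi\LL_\A$ or $\hat\nabla_\theta\LL_\D$ in Algorithm~\ref{alg} has mean squared error at most $\sigma^2/N_b$. For all $t$ and $\xi$, we have $\|\nabla_\phi\LL_\A(\theta^t,\phi^t_\xi(0),\xi)\|\le G$ and $\|\nabla_\theta\LL_\D(\theta^t,\phi^t_\xi,\xi)\|\le G$.
\end{assumption}

By \eqref{eq:sc}, maximizing $\LL_\A$ is the same as minimizing $\LL_\D$. The defender's value function and initial gap are therefore
\[
V(\theta):=\E_{\xi\sim Q}\inf_\phi\LL_\D(\theta,\phi,\xi),\qquad D_V:=\sup_{\Theta}V-V(\theta^0).
\]
Assumption~\ref{as:pl} makes $V$ finite. Since $V$ lies below the continuous function $\ell_\D(\cdot,\mathbf 0)$ on a compact set, $D_V$ is finite too. Put
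\[
L:=L_{11}+\frac{L_{12}L_{21}}{\mu},\qquad \beta:=\min\Big\{L_{21},\frac{L_{22}}{|c|}\Big\},\qquad R:=\min\{1,D_\Theta\}.
\]
By \eqref{eq:sc} and Assumption~\ref{as:lip}, $\nabla_\phi\LL_\A$ is $\beta$-Lipschitz in $\phi$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:sc}--\ref{as:grad} hold, and let $\varepsilon\in(0,1)$, $\kappa_\D=1/L$ and $0<\kappa_\A\le1/\beta$. Write $\rho_\A:=\max\{0,1-\kappa_\A\mu\}$ and $\nu:=\min\{\varepsilon,\varepsilon^2/(LR^2)\}$. Suppose that
\begin{align}
N_\D&\ge\frac{4D_V}{\nu},\label{eq:c1}\\
\frac{\sigma}{\sqrt{N_b}}+\frac{G}{\sqrt K}&\le\frac{\sqrt{L\nu}}{6},\label{eq:c2}\\
\frac{\rho_\A^{N_\A}G^2+\sigma^2/N_b}{\kappa_\A\mu}&\le\min\Big\{\varepsilon^2,\frac{\mu\nu}{36|c|}\Big\}.\label{eq:c3}
\end{align}
Then $(\theta^t,\boldsymbol\phi^t)$ is an $\varepsilon$-meta-FOSE in expectation for some $t<N_\D$, and also for an independent, uniformly random $t<N_\D$. In particular, it suffices to take
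\[
N_\D=O(\varepsilon^{-2}),\qquad N_\A=O(\log\varepsilon^{-1}),\qquad N_b=O(\varepsilon^{-2}),\qquad K=O(\varepsilon^{-2}).
\]
If $h^t$ averages over $Q$ exactly, as in the analysis of \cite{li}, the term $G/\sqrt K$ is deleted.
\end{theorem}
The complete proof is in Appendix~\ref{app:main}.

\subsection{Relation to the Original Statement}

\paragraph{Two corrections}
First, the definition printed in \cite{li} asks the defender to be stationary against each type separately, whereas the proof there treats the average $\ell_\D$. Definition~\ref{def:fose} follows the proof, because the separate conditions can be unsatisfiable. Take $\Theta=[-1,1]$ and two types with $\LL_\D=-\LL_\A=\pm\theta$. At every $\theta$, the defender has a first-order gain of $1$ against one of the two types.

Second, the printed threshold for $N_b$ has $\sigma^2$ in the denominator, so it permits $N_b=1$ when the noise is large. Keep only the type with $\LL_\D=\theta$ and start at $\theta^0=0$. Let the defender's estimates be $1\pm\sigma$ with equal probability, where $\sigma\ge2L+1$. Every later iterate is uniform on $\{-1,1\}$, so $\E X\ge1/2$ at all times. The factor $\sigma^2$ belongs in the numerator.

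\paragraph{The estimates}
The bounds in Assumption~4 of \cite{li} are written for $J_\D$ and $J_\A$, but its proof applies them to the gradients of $\LL_\D$ and $\LL_\A$. Our Assumption~\ref{as:grad} states them in the form in which they are used. Like \cite{li}, we make no convergence claim for the Reptile variant.

\paragraph{A hypothesis that we drop}
In addition to Assumption~\ref{as:pl}, \cite{li} assumes
\begin{equation}\label{eq:extra}
\sup_\psi\LL_\D(\theta,\psi,\xi)-\LL_\D(\theta,\phi,\xi)\le\frac1{2\mu}\|\nabla_\phi\LL_\D(\theta,\phi,\xi)\|^2 .
\end{equation}
Together with the other assumptions, this forces both payoffs to be independent of $\phi$ (Appendix~\ref{app:cor}). Theorem~\ref{thm:main} does not assume \eqref{eq:extra}, so it covers attackers who do affect the payoff.

\paragraph{The original parameters}
With $\rho:=1-\mu/(|c|L_{22})\in(0,1)$, the choices in \cite{li} are $\kappa_\A=1/L_{22}$, $\kappa_\D=1/L$ and
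\begin{equation}\label{eq:orig}
N_\D\ge\frac{4D_V(2V_\infty+LD_\Theta)^2}{L\varepsilon^2},\qquad
N_\A\ge\frac{\log(C_\A\varepsilon^{-4})}{\log\rho^{-1}},\qquad
N_b\ge C_b\,\varepsilon^{-4}.
\end{equation}
Here $V_\infty$ is a Lipschitz constant of $V$, and $C_\A,C_b$ do not depend on $\varepsilon$. The inner-loop proof in \cite{li} uses the step $\kappa_\A=1/L_{21}$ instead, which Theorem~\ref{thm:main} always allows.

\begin{corollary}\label{cor:orig}
Let Assumptions~\ref{as:sc}--\ref{as:grad} hold. Use the original parameters, with any $C_\A,C_b>0$, and average over $Q$ exactly. Then \eqref{eq:c1} holds for every $\varepsilon\in(0,1)$, and the conclusion of Theorem~\ref{thm:main} holds in each of the following cases.
\begin{enumerate}
\item[(i)] Inequality \eqref{eq:extra} holds, as assumed in \cite{li}, and $C_b\ge36\sigma^2\varepsilon^2/\min\{1,L\}$. Thus the corrected constant $C_b=36\sigma^2/\min\{1,L\}$ works for every $\varepsilon\in(0,1)$, and any positive constant works for small $\varepsilon$.
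\item[(ii)] Inequality \eqref{eq:extra} is not assumed, $|c|\ge1$ (as in a zero-sum game), and $\varepsilon$ is sufficiently small.
\end{enumerate}
\end{corollary}

\section{Related Works}\label{sec:related}

\subsection{Analyses through the Gradient of the Value Function}
Multi-step descent-ascent for PL games was analyzed by Sanjabi et al.\ \cite{sanjabi} and Nouiehed et al.\ \cite{nouiehed}. Their Danskin-type lemma rests on quadratic growth \cite{karimi}, and \cite{pan,li} adapt this argument to meta-SL. Yang et al.\ \cite{yang} use the smoothness result of \cite{nouiehed} to analyze single-loop stochastic methods, obtaining $O(\varepsilon^{-4})$ samples in total. Batches of size $O(\varepsilon^{-2})$ are familiar from the strongly concave case \cite{lin}. Our batch size therefore improves the bound for meta-SL, but it is not a new rate for minimax optimization.

Ha \cite[Lemma B.2]{ha} recently gave a direct proof of the structural facts. It obtains differentiability by applying PL at a shifted outer point and an exact maximizer. It then uses a gradient flow to bound the distance to a maximizer, from which smoothness and the gradient error follow. Lemma~\ref{lem:model} performs the first of these steps at an arbitrary inner point, which makes the remaining steps unnecessary here.

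\subsection{Surrogates and Inexact Models}
The closest argument to ours is that of Rankawat et al.\ \cite[Lemmas 2 and 3]{rankawat}. They replace best-response values by their PL bounds, and show that a gradient step improves the resulting surrogate when the inner points satisfy a relative accuracy condition. Their aim is a new, linearly convergent algorithm for deterministic, unconstrained games that are PL on both sides. Lemma~\ref{lem:model} uses the same mechanism with an additive error, which suits noisy inner loops and projected outer steps. Viewing an approximate inner solution as an inexact quadratic model goes back at least to Devolder et al.\ \cite{devolder} in the convex setting.

The other ingredients are classical, and we prove them in place. Lemma~\ref{lem:inner} is Polyak's argument \cite{polyak} with gradient errors; see also \cite{karimi,ajalloeian}. Comparing a projected step with a point on a feasible segment is standard \cite{nesterov}, as is reporting a random iterate of a mini-batch method \cite{ghadimi}.

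\section{Conclusion and Future Work}
The convergence of meta-SL follows from a lower bound on the increments of $V$, the usual PL recursion, and a telescoping sum. No information about the location or stability of best responses is needed. The guarantee remains conditional on the PL inequality and on the accuracy of the gradient estimates. Verifying these for concrete FL attack policies is a natural next step, as is treating games that are not strictly competitive.

\appendices
\section{Theoretical Proofs}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\subsection{Non-Asymptotic Analysis}\label{app:main}
The first lemma bounds the change in $V$ using an arbitrary attack profile.

\begin{lemma}\label{lem:model}
Let $\theta,\theta+\Delta\in\Theta$, let $\boldsymbol\phi$ be any profile, and set $w:=\big(\frac{|c|}{\mu L}\E_{\xi\sim Q}Y_\xi(\theta,\boldsymbol\phi)^2\big)^{1/2}$. Under Assumptions~\ref{as:sc}--\ref{as:pl},
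\[
V(\theta+\Delta)\ge V(\theta)+\langle\nabla_\theta\ell_\D(\theta,\boldsymbol\phi),\Delta\rangle-\frac L2\big(\|\Delta\|+w\big)^2 .
\]
\end{lemma}

\begin{proof}
Fix $\xi$ and write $f=\LL_\D(\cdot,\cdot,\xi)$ and $g=\LL_\A(\cdot,\cdot,\xi)$, so that $f=cg+d'$.

We first match the constant $L$. The function
\[
\phi\mapsto f(\theta+\Delta,\phi)-f(\theta,\phi)=\int_0^1\langle\nabla_\theta f(\theta+x\Delta,\phi),\Delta\rangle\,dx
\]
is $L_{12}\|\Delta\|$-Lipschitz, so its gradient has norm at most $L_{12}\|\Delta\|$. Hence $\nabla_\phi g$ is Lipschitz in $\theta$ with constant $L_{12}/|c|$, as well as with constant $L_{21}$. Their geometric mean $\lambda$ is also a Lipschitz constant, and $L=L_{11}+|c|\lambda^2/\mu$.

Now apply PL at $(\theta+\Delta,\phi_\xi)$, and then the Lipschitz bounds in $\theta$:
\begin{align*}
\inf_\psi f(\theta+\Delta,\psi)
&\ge f(\theta+\Delta,\phi_\xi)-\frac{|c|}{2\mu}\|\nabla_\phi g(\theta+\Delta,\phi_\xi)\|^2\\
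&\ge f(\theta,\phi_\xi)+\langle\nabla_\theta f(\theta,\phi_\xi),\Delta\rangle-\frac{L_{11}}2\|\Delta\|^2-\frac{|c|}{2\mu}\big(Y_\xi+\lambda\|\Delta\|\big)^2 .
\end{align*}
Average over $\xi\sim Q$. The first term on the right averages to at least $V(\theta)$. The two subtracted terms average to
\[
\frac L2\|\Delta\|^2+\frac{|c|\lambda}{\mu}\,\|\Delta\|\,\E_{\xi\sim Q}Y_\xi+\frac L2w^2 .
\]
The middle term is at most $L\|\Delta\|w$, because $\lambda\le\sqrt{\mu L/|c|}$ and $\E_{\xi\sim Q}Y_\xi\le w\sqrt{\mu L/|c|}$.
\end{proof}

The second lemma shows that the inner loop makes each $Y_\xi$ small.

\begin{lemma}\label{lem:inner}
Under Assumptions~\ref{as:sc}--\ref{as:grad}, if $0<\kappa_\A\le1/\beta$, then for all $t$ and $\xi$,
\[
\E\,Y_\xi(\theta^t,\boldsymbol\phi^t)^2\le\frac{\rho_\A^{N_\A}G^2+\sigma^2/N_b}{\kappa_\A\mu}.
\]
\end{lemma}

\begin{proof}
Write $\kappa=\kappa_\A$, $g=\LL_\A(\theta^t,\cdot,\xi)$ and $\delta(\phi)=\sup g-g(\phi)\ge0$. Since $\kappa\beta\le1$, every vector $v$ satisfies
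\begin{equation}\label{eq:step}
\delta(\phi+\kappa v)\le\delta(\phi)-\kappa\langle\nabla g(\phi),v\rangle+\frac\kappa2\|v\|^2
=\delta(\phi)-\frac\kappa2\|\nabla g(\phi)\|^2+\frac\kappa2\|v-\nabla g(\phi)\|^2 .
\end{equation}
PL and the choice $v=\nabla g(\phi)$ give, respectively, the two inequalities
\begin{equation}\label{eq:sandwich}
2\mu\,\delta(\phi)\le\|\nabla g(\phi)\|^2\le\frac2\kappa\,\delta(\phi).
\end{equation}
If $\kappa\mu>1$, they force $\nabla g\equiv0$ and we are done. Otherwise, put $\delta_k=\E\,\delta(\phi^t_\xi(k))$ and take $v$ in \eqref{eq:step} to be the gradient estimate. Then
\[
\delta_{k+1}\le(1-\kappa\mu)\delta_k+\frac{\kappa\sigma^2}{2N_b},\qquad \delta_0\le\frac{G^2}{2\mu}.
\]
Summing the geometric series gives $\delta_{N_\A}\le(\rho_\A^{N_\A}G^2+\sigma^2/N_b)/(2\mu)$. The right-hand inequality in \eqref{eq:sandwich} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
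Lemma~\ref{lem:inner} and \eqref{eq:c3} give $\E Y_\xi(\theta^t,\boldsymbol\phi^t)\le\varepsilon$ for all $t$ and $\xi$. It remains to bound $X_t:=X(\theta^t,\boldsymbol\phi^t)$ on average.

\emph{One iteration.} Fix $t$. Let $p=\nabla_\theta\ell_\D(\theta^t,\boldsymbol\phi^t)$, $\Delta=\theta^{t+1}-\theta^t$ and $e=\|h^t-p\|/L$, and let $w$ be as in Lemma~\ref{lem:model} at $(\theta^t,\boldsymbol\phi^t)$. Take any $u$ with $\theta^t+u\in\Theta$, and put $z=\|u-\Delta\|$. The projection satisfies $\langle h^t-L\Delta,u-\Delta\rangle\le0$, so
\[
\langle p,u-\Delta\rangle\le L\langle\Delta,u-\Delta\rangle+Lez=\frac L2\big(\|u\|^2-\|\Delta\|^2-z^2\big)+Lez .
\]
Add the bound on $\langle p,\Delta\rangle$ from Lemma~\ref{lem:model}. The terms in $\|\Delta\|^2$ cancel, and $\|\Delta\|\le\|u\|+z$ gives
\begin{align}
\langle p,u\rangle&\le V(\theta^{t+1})-V(\theta^t)+\frac L2(\|u\|+w)^2+L(e+w)z-\frac L2z^2\notag\\
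&\le V(\theta^{t+1})-V(\theta^t)+\frac L2(\|u\|+w)^2+\frac L2(e+w)^2 .\label{eq:key}
\end{align}

\emph{The errors.} Let $y=\sqrt{\nu/L}$. Lemma~\ref{lem:inner} and \eqref{eq:c3} give $(\E w^2)^{1/2}\le y/6$. The vector $h^t-p$ is the average of the $K$ estimation errors plus the average of the vectors $\nabla_\theta\LL_\D(\theta^t,\phi^t_{\xi_j},\xi_j)-p$. Given $(\theta^t,\boldsymbol\phi^t)$, the latter are independent and centered, with second moment at most $G^2$. Minkowski's inequality and \eqref{eq:c2} therefore give
\[
(\E e^2)^{1/2}\le\frac1L\Big(\frac{\sigma}{\sqrt{N_b}}+\frac G{\sqrt K}\Big)\le\frac y6 .
\]
With exact averaging over $Q$, only the estimation errors are present.

\emph{Telescoping.} Let $\theta'\in B(\theta^t)$ attain $X_t$, and choose $u=(\nu/\varepsilon)(\theta'-\theta^t)$. This is feasible because $\nu\le\varepsilon$ and $\Theta$ is convex. Also $\|u\|\le\nu R/\varepsilon\le y$, because $\nu\le\varepsilon^2/(LR^2)$. By Minkowski's inequality, the last two terms of \eqref{eq:key} have total expectation at most
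\[
\frac{Ly^2}{2}\Big(\frac{49}{36}+\frac4{36}\Big)\le\frac{3\nu}4 .
\]
Averaging \eqref{eq:key} over $t$ and using \eqref{eq:c1}, we obtain
\[
\frac\nu\varepsilon\cdot\frac1{N_\D}\sum_{t=0}^{N_\D-1}\E X_t\le\frac{D_V}{N_\D}+\frac{3\nu}4\le\nu .
\]
Thus $\E X_t\le\varepsilon$ for a uniformly random $t$, and hence for some fixed $t$. The stated orders follow from $\nu\ge\varepsilon^2/\max\{1,L\}$ and $\rho_\A<1$.
\end{proof}

\begin{remark}
The same orders give a mean-square guarantee. Put $M=\max\{LR^2,GR\}$ and impose \eqref{eq:c1}--\eqref{eq:c3} with $\nu=\varepsilon^2/M$. Since $0\le X_t\le GR\le M$, we may choose $u=(X_t/M)(\theta'-\theta^t)$ in \eqref{eq:key}, and then $\|u\|\le X_t/\sqrt{LM}$. Averaging shows that $x:=(N_\D^{-1}\sum_t\E X_t^2)^{1/2}$ satisfies
\[
x^2\le\frac{\varepsilon^2}4+\frac12\Big(x+\frac\varepsilon6\Big)^2+\frac{\varepsilon^2}{18}.
\]
If $x>\varepsilon$, the right side is less than $\frac{71}{72}x^2$. Hence $x\le\varepsilon$.
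\end{remark}

\subsection{Proof of Corollary~\ref{cor:orig}}\label{app:cor}
\begin{proof}
We have $D_V\le V_\infty D_\Theta$ and $(2V_\infty+LD_\Theta)^2\ge\max\{L^2R^2,\,8LV_\infty D_\Theta\}$. So \eqref{eq:orig} gives both $N_\D\ge4LR^2D_V/\varepsilon^2$ and $N_\D\ge(4D_V/\varepsilon)^2$. As $N_\D\ge1$, the second bound implies $N_\D\ge4D_V/\varepsilon$. Together these are \eqref{eq:c1}. Next, $L\nu\ge\min\{1,L\}\varepsilon^2$, so \eqref{eq:c2}, without its sampling term, holds whenever $C_b\ge36\sigma^2\varepsilon^2/\min\{1,L\}$.

(i) Fix $\theta$ and $\xi$, and take a maximizing sequence for $\LL_\A(\theta,\cdot,\xi)$. Along it, $\nabla_\phi\LL_\A\to0$ by \eqref{eq:sandwich} with $\kappa=1/\beta$, whose derivation is valid at every $\theta$. By \eqref{eq:sc}, $\nabla_\phi\LL_\D\to0$ and $\LL_\D\to\inf_\phi\LL_\D$. Passing to the limit in \eqref{eq:extra} gives $\sup_\phi\LL_\D\le\inf_\phi\LL_\D$. Both payoffs are therefore independent of $\phi$, and $Y_\xi=w=0$ whatever the inner loop does. The proof of Theorem~\ref{thm:main} uses $\kappa_\A$, $N_\A$ and \eqref{eq:c3} only to bound $Y_\xi$ and $w$, so it applies.

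(ii) If $|c|\ge1$, then $\beta\le L_{22}$. The step $\kappa_\A=1/L_{22}$ is thus allowed, and $\rho_\A\le\rho$. By \eqref{eq:orig}, the left side of \eqref{eq:c3} is $O(\varepsilon^4)$, while the right side is at least a positive constant times $\varepsilon^2$. Hence \eqref{eq:c2} and \eqref{eq:c3} both hold for small $\varepsilon$, and Theorem~\ref{thm:main} applies.
\end{proof}

\end{document}
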